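\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Thin}{\operatorname{Thin}}

\title{Budget minimization is NP-complete or quasi-polynomial\\ on every finitely defined class of precedence constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bipartite graph ordering problem, each item to be sold requires certain items to be bought first, and we seek the order that needs the least starting capital. Rafiey, Kinne, Ma\v nuch and Rafiey asked for a classification of the graph classes on which this problem is tractable. We give one, with quasi-polynomial time in place of polynomial time, for all classes defined by finitely many forbidden induced subgraphs. Weights are integers written in binary.

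There is a single obstruction. An $r$-comb is a connected set with $r$ independent paths of three vertices hanging from it. If a finitely defined class contains arbitrarily large combs, the problem is NP-complete on it. For each fixed $r$, the problem on $n$-vertex graphs with no $r$-comb can be solved in time $2^{O(\log^5 n)}$ times a polynomial in the input length. The dichotomy extends to minimizing the maximum cumulative cost on any class of partial orders defined by finitely many forbidden induced suborders.
\end{abstract}

\section{Motivation and Introduction}

\paragraph{Ordering on a Budget}
Let $G=(B,S)$ be a bipartite graph with non-negative integer weights $w$, written in binary. Buying $b\in B$ has cost $c(b)=w(b)$, and selling $s\in S$ has cost $c(s)=-w(s)$. An \emph{ordering} lists $V=B\cup S$ so that every vertex of $S$ comes after all its neighbours. Its \emph{budget} is the largest total cost of a prefix, possibly empty. The \emph{bipartite graph ordering problem} \cite{RKMR} asks for an ordering of least budget. The decision version asks whether this least budget, $bg(G)$, is at most a given $K$.

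\paragraph{Applications}
The problem generalizes the computation of the energy barrier of a direct folding pathway between two RNA structures \cite{MTSC}. With an arbitrary partial order and costs of either sign it becomes \emph{sequencing to minimize maximum cumulative cost} \cite[problem SS7]{GJ}, which models the peak use of memory or capital by a set of dependent tasks.

\paragraph{Previous Work}
The problem is NP-complete already on circle bipartite graphs \cite{MTSC}. Polynomial algorithms are known for series-parallel orders \cite{AK,MS}. Rafiey, Kinne, Ma\v nuch and Rafiey \cite{RKMR} gave polynomial algorithms for bipartite permutation graphs and for two recursively defined classes, which they call trivially perfect bipartite and co-bipartite. Gottschau, Happach, Kaiser and Waldmann \cite{GHKW} added convex bipartite graphs and reduced general orders to bipartite ones.

Each of these algorithms relies on a special representation of its class. The stated long-term aim of \cite{RKMR} is a dichotomy between tractable and NP-complete classes, with one general algorithm on the tractable side.

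\subsection{Our Results}

We write $N[C]$ for the set $C$ together with its neighbours, and $N(C)=N[C]\setminus C$. Two vertex sets \emph{touch} if they intersect or are joined by an edge. Paths and edges are identified with their vertex sets.

\begin{dfn}
A \emph{tooth} of a connected set $C$ is a path $xyz$ with $x\in N(C)$ and $y,z\notin N[C]$. Its \emph{root} is $x$. An \emph{$r$-comb} is a connected set together with $r$ of its teeth, no two of which touch.
\end{dfn}

\paragraph{A General Algorithm}
Our main result needs no representation of the input graph.

\begin{theorem}\label{thm:alg}
For each fixed $r$, an optimal ordering of an $n$-vertex weighted bipartite graph with no $r$-comb can be found in time $2^{O(\log^5 n)}$ times a polynomial in the input length.
\end{theorem}

\paragraph{The Dichotomy}
A class of bipartite graphs is \emph{finitely defined} if it is given by finitely many forbidden induced subgraphs. The forbidden graphs have their own sides $B$ and $S$, and embeddings preserve sides.

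\begin{theorem}\label{thm:dich}
Let $\mathcal G$ be a finitely defined class. If $\mathcal G$ contains $r$-combs for all $r$, then the bipartite graph ordering problem with weights in binary is NP-complete on $\mathcal G$. Otherwise it is solvable in quasi-polynomial time on $\mathcal G$. Which case holds is decidable from the forbidden graphs.
\end{theorem}

For one forbidden graph the boundary is explicit. Let $P_k$ be the path on $k$ vertices, and let $S_{a,b,c}$ be the subdivided claw whose legs have $a$, $b$ and $c$ edges. Sums and multiples denote disjoint unions.

\begin{cor}\label{cor:H}
Let $H$ be a graph. On bipartite graphs with no induced $H$, the problem is solvable in quasi-polynomial time if $H$ is an induced subgraph of $kP_3$ or of $S_{2,3,3}+kP_2$ for some $k$. For every other $H$ it is NP-complete, with weights in binary.
\end{cor}

The three classes from \cite{RKMR} named above exclude $S_{2,2,2}$, $P_6$ and $P_7$ respectively, so they all lie within the single case $H=S_{2,3,3}$. On those classes the earlier algorithms remain faster.

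\paragraph{Arbitrary Precedence Constraints}
A \emph{shadow} of a partial order is a bipartite graph on two disjoint sets $B,S$ of its elements, in which $bs$ is an edge exactly when $b<s$.

\begin{theorem}\label{thm:poset}
Let $\mathcal P$ be a class of partial orders defined by finitely many forbidden induced suborders. If the shadows of its members contain $r$-combs for all $r$, then minimizing the maximum cumulative cost, with integer costs in binary, is NP-complete on $\mathcal P$. Otherwise it is solvable in quasi-polynomial time on $\mathcal P$.
\end{theorem}

The question in \cite{RKMR} was posed for polynomial time, and we do not prove that the tractable cases are polynomial. Our theorems do determine exactly which finitely defined classes are NP-hard, unless all of NP has quasi-polynomial algorithms. The classification of maximum weight independent set in \cite{GLMPPR} has the same form.

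\paragraph{Techniques}
The algorithm builds a list of improving moves, called blocks, that is rich enough for greedy improvement to be optimal. Blocks are a variant of the positive minimal sets of \cite{RKMR} and the irreducible intervals of \cite{GHKW}, and the exchange arguments behind them go back to \cite{AK,MS}. We generate the list by resolving conflicts between pairs of moves, as in Knuth--Bendix completion \cite{KB}. The main work is to show that this process stops early when there is no large comb. That proof uses Alon's piercing theorem \cite{Alon} and a halving argument in the spirit of Gusfield's bound for parametric shortest paths \cite{Gus}.

\section{Some Simple Hard Classes of Bipartite Graphs}\label{sec:hard}

We first show why combs make the problem hard.

\begin{obs}\label{obs:tooth}
If a connected set $M$ touches a connected set $C$ and has an edge that does not touch $C$, then $M$ contains a tooth of $C$.
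\end{obs}
\begin{proof}
Take a component of $M\setminus N[C]$ that has an edge. Some $x\in M\cap N[C]$ is adjacent to a vertex $y$ of this component, and $y$ has a neighbour $z$ in it.
\end{proof}

A \emph{spider} is a comb whose connected set is a single vertex. Now suppose that the connected set is an induced path. The \emph{span} of a root is the smallest subpath containing its neighbours on the path. The comb is \emph{straight} if all roots are on the same side of the bipartition and their spans are pairwise disjoint.

\begin{lemma}\label{lm:straight}
For every $m$ there is an $r$ such that every bipartite graph with an $r$-comb contains a spider or a straight comb with $m$ teeth.
\end{lemma}
\begin{proof}
We first find, for any given $k$, an induced path with $k$ pairwise non-touching teeth rooted on one side. Shrink the connected set $C$ of the comb until it is minimal subject to being connected and adjacent to all $r$ roots.

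Let $P$ be an induced path in $C$, and let $y\in C\cap N(P)$. Let $C_y$ be the component of $C-y$ containing $P$. By minimality some root has no neighbour in $C_y$. Let $O_y$ be the union of its tooth and $C\setminus C_y$. This set is connected, so by Observation~\ref{obs:tooth} it contains a tooth of $P$, whose root must be $y$. For another $y'\in C\cap N(P)$ we have $C\setminus C_{y'}\subseteq C_y$, and vice versa. Hence $O_y$ and $O_{y'}$ do not touch if $y$ and $y'$ are on the same side.

So the path $P$ will do if it has $2k$ neighbours in $C$, or if it is adjacent to $2k$ of the original roots. Suppose that neither happens for any root-to-leaf path of a breadth-first search tree of $C$. Then the tree has at most $(2k)^{2k}$ leaves, and so $r<(2k)^{2k+1}$.

Now take such a path $p_1p_2\dots$ with $k$ very large, and suppose there is no spider with $m$ teeth. Divide the neighbours of each root $x$ on the path into maximal \emph{runs} $p_a,p_{a+2},\dots,p_d$. Each run except the last gives a tooth $p_dp_{d+1}p_{d+2}$ of $\{x\}$, and these teeth do not touch. So $x$ has at most $m$ runs. Also, every path vertex is adjacent to fewer than $m$ roots, and therefore lies within the extent of fewer than $m$ runs.

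If there are no $m$ disjoint spans, some vertex $p$ lies in the spans of at least a $1/m$ fraction of the roots. Among these, keep the roots for which $p$ lies between two runs; this loses fewer than $m$. Keep only the part of the path before $p$. Each remaining root has lost a run and still has one. This cannot happen $m$ times, so for large $k$ we find $m$ disjoint spans.
\end{proof}

An \emph{$m$-template} is an induced path $s_1b_1s_2b_2\dots s_Lb_L$, with $L\ge2$, $s_k\in S$ and $b_k\in B$, together with $m$ pairwise non-touching teeth $x_iy_iz_i$ whose roots lie in $S$ and are not adjacent to $b_L$.

\begin{lemma}\label{lm:reduction}
Given an $m$-template, positive integers $a_1,\dots,a_m$ with sum $\alpha$, and a target $0<T\le\alpha$, one can compute in polynomial time positive weights such that the template has budget at most $14\alpha$ if and only if some of the $a_i$ sum to $T$.
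\end{lemma}
\begin{proof}
Let $w(x_i)=2a_i$. Group the other vertices in pairs, with the following weights.
\[
\begin{array}{l|cccc}
\text{pair}&(b_1,s_1)&(b_k,s_k),\ 1<k<L&(b_L,s_L)&(y_i,z_i)\\\hline
\text{bought}&14\alpha-T&10\alpha&11\alpha+T&13\alpha\\
\text{sold}&11\alpha-T&10\alpha&14\alpha+T&13\alpha-a_i
\end{array}
\]
Write $a(I)=\sum_{i\in I}a_i$. If $a(I)=T$, process the pairs $(y_i,z_i)$ with $i\in I$, then the pairs $(b_k,s_k)$ with $k<L$ in order, then the $x_i$ with $i\in I$, then $(b_L,s_L)$, and finally the other teeth one at a time. The cost never exceeds $14\alpha$.

Conversely, take an ordering of budget at most $14\alpha$. A prefix with two half-finished pairs costs at least $20\alpha-3\alpha-2\alpha>14\alpha$. So each pair is finished before the next purchase. Since $s_k$ requires $b_{k-1}$, the vertices $b_1,\dots,b_L$ are bought in this order.

Let $I$ be the set of $i$ for which $y_i$ precedes $b_1$. No root precedes $b_1$, so the purchase of $b_1$ gives $a(I)\le T$. Between the sale of $s_1$ and the purchase of $b_L$ the cost is at least $3\alpha-\alpha$, so no $y_i$ is bought in that period. The cost just before $b_L$ is therefore at least $3\alpha-a(I)$, and the purchase of $b_L$ gives $a(I)\ge T$.
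\end{proof}

Exchanging $B$ and $S$ and reversing all orderings gives the \emph{dual} instance, whose budget is $bg(G)-c(V)$.

\begin{lemma}\label{lm:hard}
The problem is NP-complete on every finitely defined class $\mathcal G$ that contains arbitrarily large combs. Whether $\mathcal G$ contains such combs is decidable.
\end{lemma}
\begin{proof}
Membership in NP is clear. By Lemma~\ref{lm:straight} and duality, we may assume that $\mathcal G$ contains arbitrarily large spiders, or arbitrarily large straight combs, with roots in $S$. By Lemma~\ref{lm:reduction} and the NP-hardness of \textsc{Subset Sum}, it suffices to construct an $m$-template in $\mathcal G$ in time polynomial in $m$. A spider with $m+2$ teeth contains one with $L=2$.

A straight comb can be shortened, losing at most two teeth, so that its path is $s_1b_1\dots s_Lb_L$. Encode it by a word of length $L$. The $k$th letter is $2$ if $b_k$ is the first neighbour of a root, $1$ if it is a later neighbour of a root, and $0$ otherwise. Every word in which each $1$ is preceded by some $2$ encodes a straight comb.

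The vertices of this comb are pairs consisting of a position and one of five roles, and adjacency is first-order definable from the word. So the words encoding members of $\mathcal G$ form a first-order definable language. Such a language is accepted by a finite automaton, which can be computed \cite{Buchi}. An accepted word with sufficiently many $2$s factors as $uvu'$, where $v$ contains a $2$ and all words $uv^ku'$ are accepted. Take $k=m+1$ and keep only the first $m$ teeth. This is the required template.

To decide whether $\mathcal G$ contains arbitrarily large combs, make two tests for each side. Test whether the automaton accepts words with arbitrarily many $2$s. Also test whether $\mathcal G$ contains the spider with as many teeth as the largest forbidden graph has vertices; if it does, it contains all larger ones.
\end{proof}

\section{Definitions and Concepts}\label{sec:def}

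Number the vertices $v_1,\dots,v_n$ and replace $w(v_i)$ by $2^nw(v_i)+2^{i-1}$. An optimal ordering for the new weights is optimal for the old ones. From now on, therefore, \emph{all weights are positive and different vertex sets have different costs}.

A \emph{state} is a set $X\subseteq V$ that contains $N(s)$ for every $s\in X\cap S$. A set \emph{can be added to} or \emph{removed from} $X$ if the result is a state. States are closed under union and intersection, and
\begin{equation}\label{eq:apart}
X\setminus X'\text{ does not touch }X'\setminus X\quad\text{for all states }X,X'.
\end{equation}
Let $[X,T]$ be the set of states between $X$ and $T$. Its cheapest member $Y$ can be found by a minimum cut computation \cite{Picard}. Since $c(Q\cap Y)+c(Q\cup Y)=c(Q)+c(Y)$, we have
\begin{equation}\label{eq:uncross}
c(Q\cap Y)\le c(Q)\quad\text{and}\quad c(Q\cup Y)\le c(Q)\qquad\text{for all }Q\in[X,T].
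\end{equation}

A \emph{walk} is a sequence of states in which consecutive states differ in one vertex. Its \emph{summit} is its most expensive state, and its \emph{height} is the cost of the summit. A \emph{forward move} from $X$ is an ordered set whose vertices, added to $X$ one at a time, give a walk to a cheaper state. A \emph{backward move} removes vertices instead. The \emph{barrier} of a move is the height of its walk minus $c(X)$; it depends only on the ordered set and the direction.

Duality replaces states by their complements and exchanges the two kinds of move. Every statement about forward moves below has a dual, which we also use.

\begin{dfn}
A \emph{forward block} is a connected ordered set $F$ that meets $B$, is a forward move from $\emptyset$ in $G[F]$, and has the following properties. Its last vertex in $B$ is called its \emph{pivot}.
\begin{itemize}
\item[(B1)] Every non-empty state of $G[F]$ without the pivot has positive cost.
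\item[(B2)] $F$ is the cheapest state of $G[F]$.
\end{itemize}
\emph{Backward blocks} are defined dually. A block \emph{applies} at $X$ if it is a move from $X$.
\end{dfn}

Suppose that a prefix $Q$ of $F$ ends with a vertex of $B$. Then
\begin{equation}\label{eq:prefix}
\text{every state of $G[F]$ contained in $Q$ has non-negative cost.}
\end{equation}
Indeed, if such a state contains the pivot, then the pivot can be removed from it and (B1) applies.

\begin{lemma}\label{lm:pieces}
Let $F$ be a forward block with barrier $h$, and let $X$ be any state.
\begin{itemize}
\item[(a)] Let $J$ be a non-empty union of components of $F\setminus X$ that can be added to $X$. In the order inherited from $F$, it is a forward move from $X$ with barrier at most $h$.
\item[(b)] Suppose that the pivot is not in $X$, and let $J$ be a component of $F\cap X$ that can be removed from $X$. In the reverse order, it is a backward move from $X$ with barrier less than $h$.
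\end{itemize}
\end{lemma}
\begin{proof}
In both cases the intermediate sets are states. To bound the barrier it suffices to consider prefixes $Q$ of $F$ that end in $J\cap B$.

(a) The set $F\setminus J$ is a state of $G[F]$. So $c(J)<0$ by (B2), and $c(Q\cap J)=c(Q)-c(Q\setminus J)\le h$ by \eqref{eq:prefix}.

(b) Both $J$ and $Q\cup J$ are non-empty states of $G[F]$ without the pivot. So $c(J)>0$ and $c(Q\cap J)-c(J)=c(Q)-c(Q\cup J)<h$.
\end{proof}

\begin{lemma}\label{lm:thin}
Suppose that no vertex of $S$ can be added to $X$, and let $J$ be a forward move from $X$ with barrier $h$. In polynomial time we can find a forward block $F=\Thin(J)$ that applies at $X$, has barrier at most $h$, and satisfies $F\cap B\subseteq J$. Moreover, no vertex of $S$ can be added to $X\cup F$.
\end{lemma}
\begin{proof}
Let $b_1,b_2,\dots$ be the vertices of $J\cap B$ in order. Buy them in this order, and after each purchase sell everything possible. No state reached costs more than $c(X)+h$. Let $T_l$ be the state after the $l$th round, with $T_0=X$.

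Let $k$ be least such that $[X,T_k]$ contains a state cheaper than $X$. Let $X\cup F$ be the cheapest state of $[X,T_k]$, and order $F$ as in the process above. Then (B2) holds, the barrier is at most $h$ by \eqref{eq:uncross}, and no vertex of $S$ can be added. A state of $[X,T_k]$ without $b_k$ lies in $[X,T_{k-1}]$. This shows that $b_k\in F$, and gives (B1). Every component of $F$ has negative cost by (B2), and so contains $b_k$. Thus $F$ is connected.
\end{proof}

Fix a state $Z$. The states cheaper than $Z$ fall into \emph{basins}: two of them are in the same basin if a walk of height less than $c(Z)$ joins them. All states of the form $Z-b$ with $b\in B$ lie in one basin, because $Z-b$ and $Z-b'$ are joined through $Z-b-b'$. The same holds for the states $Z+s$ with $s\in S$. We call $Z$ a \emph{saddle} if states of both forms exist and the two basins differ.

A \emph{crossing} is a walk that only adds vertices and whose summit is neither of its ends. If the summit is a saddle, the two ends lie in different basins.

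\begin{lemma}\label{lm:saddle}
Let a crossing from $X$ to $Y$ have a saddle $Z$ as its summit. Suppose that $c(Y)<c(X)$ and that $X$ is the cheapest state of $[X,Z]$. Then every forward move from $X$ has barrier at least $c(Z)-c(X)$.
\end{lemma}
\begin{proof}
Suppose that some forward move $F$ has a smaller barrier. By Lemma~\ref{lm:thin} we may take $F$ to be a block or a single vertex of $S$. Then $X\cup F$ is in the basin of $X$, and $F\not\subseteq Z$.

For each state $Q$ of the crossing we have $c(Q\cup F)\le c(Q)$ and $Q\cup F\ne Z$. So $X\cup F$ and $Y\cup F$ are in the same basin. By Lemma~\ref{lm:pieces}(a), $F\setminus Y$ is empty or is a move from $Y$ whose barrier is at most that of $F$. As $c(Y)<c(X)$, the state $Y$ is in this basin too, a contradiction.
\end{proof}

\section{Bipartite Graphs without Large Combs}\label{sec:structure}

In Sections~\ref{sec:structure}--\ref{sec:alg} the graph $G$ has no $r$-comb, and hidden constants depend on $r$. Induced subgraphs of $G$ have no $r$-comb either. A \emph{geodesic of $C$} is a shortest path in $G[C]$ between two vertices, possibly equal.

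\begin{obs}\label{obs:dom}
A digraph on $t\ge2$ vertices with no independent set of size $k$ has a set of $O(k\log t)$ vertices such that every other vertex is an out-neighbour of one of them.
\end{obs}
\begin{proof}
By Tur\'an's theorem, some vertex and its out-neighbours make up at least a $1/(2k)$ fraction of the digraph. Choose that vertex, delete them all, and repeat.
\end{proof}

\begin{lemma}\label{lm:cover}
Let $C$ be connected and let $I\subseteq V\setminus N[C]$. There are $O(\log n)$ geodesics of $C$ and a set $\Sigma\subseteq I$ of size $O(\log n)$ with the following property. Every edge that touches $C$ and has an end in $C\cup I$ touches $\Sigma$ or one of the geodesics.
\end{lemma}
\begin{proof}
Fix $a\in C$. For each such edge $e$, choose an end $y(e)\in C\cup I$ and a shortest path $P(e)$ in $C$ from $a$ to $N[e]$. Treat the edges with $y(e)\in B$ and those with $y(e)\in S$ separately. Draw an arc from $e$ to $e'$ if $P(e)\cup\{y(e)\}$ touches $e'$. By Observation~\ref{obs:dom} it suffices to exclude an independent set $e_1,\dots,e_{2r}$.

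Such edges do not touch one another, because their chosen ends are on one side. None of them touches $a$. Let $x_k$ be the last vertex of $P(e_k)$. It touches $e_k$ and no other $e_l$, and it lies on no other $P(e_l)$. So $x_k$ and $e_k$ form a tooth of the connected set $\bigcup_l(P(e_l)-x_l)$. Some $r$ of the $x_k$ are on the same side, and their teeth give an $r$-comb.
\end{proof}

Next we show that an induced path can be cut, at a bounded number of places, into stretches along which every edge acts as a separator. Fix an induced path $P$. The \emph{trace} of a set $M$ is $\tr(M)=P\cap N[M]$. A \emph{hole} of $M$ is a component of $P\setminus\tr(M)$ that has at least four vertices and contains neither end of $P$. For $\Pi\subseteq P$, let $\Pi^{+t}$ be the set of vertices within distance $t$ of $\Pi$ along $P$.

\begin{dfn}
A \emph{guard} for $P$ is a set $\Gamma\subseteq P$ containing the ends of $P$ such that every connected set $M$ of $G-N[\Gamma]$ satisfies the following.
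\begin{itemize}
\item[(G1)] $M$ has no hole.
\item[(G2)] If $M$ touches $P$, then every edge of $M$ touches $P$.
\item[(G3)] $M$ touches every edge of $G-N[\Gamma]$ whose trace is non-empty and lies strictly between two vertices of $M\cap P$.
\end{itemize}
\end{dfn}

\begin{lemma}\label{lm:guard}
Every induced path has a guard of size $O(1)$.
\end{lemma}
\begin{proof}
A connected set has fewer than $r$ holes. Indeed, the vertex before a hole and the first two vertices of the hole form a tooth of the set, and these teeth do not touch.

Call the following connected sets \emph{bad}.
\begin{enumerate}
\item A connected set with a hole.
\item A tooth of $P$.
\item A set $M\cup e\cup P'$, where $P'$ is a subpath of $P$, $M$ is connected and contains the ends of $P'$, and $e$ is an edge that does not touch $M$ and whose trace is a non-empty subset of the interior of $P'$.
\end{enumerate}
The \emph{range} of a bad set $W$ is $\tr(W)^{+4}$. It is a union of at most $r$ intervals of $P$. We bound the size of a family of bad sets of one type with pairwise disjoint ranges.

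For type 1, choose a hole of each member and delete its last four vertices from $P$. No deleted vertex is in the trace of any member. Let $C$ be the union of all the members and the rest of $P$. Each remaining interval of $P$ except the first is joined to an earlier one through a member, so $C$ is connected. The last three vertices of each chosen hole form a tooth of $C$, and these teeth do not touch. So there are fewer than $r$ members.

For types 2 and 3, a connected union of $k$ members has at least $k-1$ holes, so $k\le r$. Hence among any $r^2$ members there are $r$ that pairwise do not touch. For type 2 these form an $r$-comb with $P$. For type 3, form a connected set $C$ from $P$ by replacing the interior of each $P'$ with the corresponding $M$. None of the $r$ edges $e$ touches $C$. By Observation~\ref{obs:tooth}, each of the $r$ members contains a tooth of $C$, which again gives an $r$-comb.

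So at most $r+2r^2$ ranges are pairwise disjoint. Alon \cite{Alon} proved that a finite family of unions of $d$ intervals with no $k+1$ pairwise disjoint members can be pierced by $2d^2k$ points. Thus some set $\Gamma_0\subseteq P$ of size $O(1)$ meets every range. Add the ends of $P$ to $\Gamma_0$, and put $\Gamma=\Gamma_0^{+4}$. Then every bad set touches $\Gamma$.

This gives (G1), and (G2) follows from Observation~\ref{obs:tooth}. For (G3), note that by (G1) the subpath $P'$ between two vertices of $M\cap P$ avoids $\Gamma$, and hence avoids $N[\Gamma]$. A failure of (G3) would therefore give a bad set of type 3 that does not touch $\Gamma$.
\end{proof}

The algorithm will work inside certain induced subgraphs, called zones. The next lemma says that a short list of zones suffices.

\begin{lemma}\label{lm:zones}
In time $n^{O(\log n)}$ we can list a family of vertex sets, called \emph{zones}, with the following property. For every connected set $C$ and every maximal independent set $I$ of $G-N[C]$, there is a zone $D$ such that
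\[
C\subseteq D,\qquad D\setminus N[C]\subseteq I,\qquad I\setminus D\text{ does not touch }D.
\]
\end{lemma}
\begin{proof}
Let $P$ be an induced path with guard $\Gamma$. By (G2), an edge touches $P$ if and only if it touches $\Gamma^{+2}$ or lies in a component of $G-N[\Gamma]$ that meets $\Gamma^{+2}$. By trying all pairs of sets of bounded size in place of $(\Gamma,\Gamma^{+2})$, we obtain a polynomial list of edge sets. For every induced path, the list includes the set of edges touching it.

Take any set $\Sigma$ of $O(\log n)$ vertices and any union $E'$ of $O(\log n)$ listed edge sets. The corresponding zone consists of the vertices of $G'=G-N[\Sigma]$ all of whose edges in $G'$ belong to $E'$.

Now let $C$ and $I$ be given, and consider the teeth $xyz$ of $C$ with $y\in I$. If two of them have their middle vertices on the same side and touch, then the middle of one is adjacent to an end of the other. By Observation~\ref{obs:dom}, there is a set of $O(\log n)$ vertices of $I$ that is adjacent to an end of every such tooth. Let $\Sigma$ be its union with the set given by Lemma~\ref{lm:cover}. Let $E'$ be the set of edges touching the geodesics given by that lemma, and let $D$ be the resulting zone.

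Every edge of $E'$ touches $C$. Conversely, every edge of $G'$ that touches $C$ and has an end in $C\cup I$ belongs to $E'$. In particular $C\subseteq D$.

Suppose that $x\in D$ has a neighbour $y\in I$. Then $y\notin\Sigma$, so $y$ is in $G'$ because $I$ is independent. Hence $xy\in E'$, which forces $x\in N(C)$. By the maximality of $I$, this proves $D\setminus N[C]\subseteq I$. Moreover, for any other neighbour $z$ of $y$ in $G'$, the path $xyz$ is not a tooth of $C$, by the choice of $\Sigma$. So $yz$ touches $C$ and belongs to $E'$. Thus $y\in D$, which proves the last property.
\end{proof}

\section{Counting Moves That Do Not Simplify One Another}\label{sec:count}

This section provides the bound on the running time. It does not involve the weights. Call a state \emph{tight} if no vertex of $S$ can be added to it and no vertex of $B$ can be removed from it.

\begin{theorem}\label{thm:count}
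Let $G$ have at most $n$ vertices and no $r$-comb. For $1\le j\le\ell$, let $X_j$ be a tight state and $F_j$ a connected set disjoint from $X_j$, such that $Y_j=X_j\cup F_j$ is a state to which no vertex of $S$ can be added. Suppose that the $F_j$ have a common vertex, and that for all $i<j$,
\begin{itemize}
\item no component of $F_i\setminus X_j$ can be added to $X_j$, and
\item no component of $F_i\cap X_j$ can be removed from $X_j$.
\end{itemize}
Then $\ell\le2^{O(\log^5n)}$.
\end{theorem}

We first bound the number of ways in which $X_j$ can look near one vertex of $F_j$, and then along a geodesic of $F_j$. Lemma~\ref{lm:cover} will finish the proof.

For $i<j$, a \emph{wall} for $(i,j)$ is an edge contained in $X_j\setminus Y_i$. By \eqref{eq:apart}, no such wall touches $Y_i\setminus X_j$.

\begin{lemma}\label{lm:walls}
\begin{itemize}
\item[(a)] For all $i,j$, every component of $X_i\setminus X_j$ has an edge.
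\item[(b)] For $i<j$, every component of $F_i\setminus X_j$ has a neighbour in $(X_i\setminus X_j)\cap B$.
\item[(c)] For $i<j$, every component of $X_j\setminus X_i$ contains a wall for $(i,j)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By tightness, a $B$-vertex of $X_i\setminus X_j$ has a neighbour in $X_i$, and an $S$-vertex of it has a neighbour outside $X_j$. In both cases the neighbour lies in $X_i\setminus X_j$.

(b) The component $J$ cannot be added, so some $S$-vertex of $J$ has a neighbour outside $X_j\cup J$. This neighbour lies in $Y_i$ and not in $F_i$.

(c) Let $W$ be the component. If $W$ avoids $F_i$, use (a). Otherwise $W$ contains a component $J$ of $F_i\cap X_j$. As $J$ cannot be removed, it has a neighbour $y\in(X_j\setminus J)\cap S$. This vertex is in neither $F_i$ nor $X_i$, so it has a neighbour $z\notin Y_i$. The edge $yz$ is a wall in $W$.
\end{proof}

\begin{lemma}\label{lm:local}
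For each vertex $v$, the sets $X_j\cap N[v]$ with $v\in F_j$ take $n^{O(\log n)}$ different values.
\end{lemma}
\begin{proof}
For $v\in B$ these sets are empty, so let $v\in S$. For each $i$ with $v\in F_i$, consider the teeth $xyz$ of $\{v\}$ with $x,z\notin X_i$. Draw an arc from one tooth to another if an end of the first is adjacent to the middle of the second. An independent set gives a comb. By Observation~\ref{obs:dom}, some set $\Delta_i\subseteq B\setminus X_i$ of size $O(\log n)$ is adjacent to all the middle vertices.

Let $i<j$ be two such indices with $\Delta_i=\Delta_j$. Then $X_j$ avoids $\Delta_i$, so $X_j\setminus X_i$ contains no tooth of $\{v\}$. Every component of $X_j\setminus X_i$ contains a wall, and walls do not touch $v$. By Observation~\ref{obs:tooth}, no such component touches $v$. Thus $X_j\cap N[v]\subseteq X_i\cap N[v]$. Each choice of $\Delta_i$ therefore accounts for at most $n+1$ values.
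\end{proof}

\subsection{Counting along a Geodesic}

\begin{dfn}
A \emph{frame} is a tuple $\varphi=(\Gamma,\Pi,\Theta,\Xi)$ of vertex sets. Its \emph{region} $R_\varphi$ is the union of the components of $G-N[\Pi]$ that touch $\Theta$. An index $j$ \emph{agrees} with $\varphi$ if $X_j\cap N[\Pi]=\Xi$. Its \emph{value} is then $X_j\cap R_\varphi$.

An agreeing index $j$ \emph{fits} $\varphi$ with length at most $m$ if there is a geodesic $P$ of $F_j$ such that
\begin{itemize}
\item $\Gamma$ is a guard for $P$ and $\Gamma^{+5}\subseteq\Pi\subseteq P$;
\item every component of $\Pi$ has at least four vertices;
\item some component $P^\circ$ of $P\setminus\Pi$ has at most $m$ vertices, and $\Theta$ consists of its first vertex, its second vertex (if any) and its last vertex.
\end{itemize}
\end{dfn}

When $j$ fits, the interior of $P^\circ$ is connected and avoids $N[\Pi]$. So $R_\varphi$ is the union of the components of $G-N[\Pi]$ that touch $P^\circ$. By (G1) and (G2),
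\begin{equation}\label{eq:region}
N[P^\circ]\subseteq N[\Pi]\cup R_\varphi,\qquad\text{and}\qquad\emptyset\ne\tr(e)\subseteq P^\circ\ \text{ for every edge $e$ of }R_\varphi.
\end{equation}

We bound two quantities.
\begin{itemize}
\item $f(m)$ is the maximum, over all frames, of the number of values of indices that fit with length at most $m$.
\item $g(m)$ is the maximum, over all frames and all $t$, of the number of values taken both by an index $i\le t$ that fits with length at most $m$ and by an agreeing index $j>t$.
\end{itemize}
Below, $\Lambda$ denotes a sufficiently large bound of the form $n^{O(\log n)}$.

Fix $\varphi$, and fix a suitable geodesic for each index that fits with length at most $m$. By \eqref{eq:region} and Lemma~\ref{lm:walls}(a), the value of such an index $i$ is determined by $P^\circ$ and $X_i\cap N[P^\circ]$. By Lemma~\ref{lm:local}, the indices with $|P^\circ|\le5$ have at most $\Lambda$ values.

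If $|P^\circ|\ge6$, let $\omega$ consist of four middle vertices of $P^\circ$, and choose $v\in\omega$. Replace $\Pi$ by $\Pi\cup\omega$ and $\Xi$ by $X_i\cap N[\Pi\cup\omega]$. The two components of $P^\circ\setminus\omega$ then give a left frame $\varphi_1$ and a right frame $\varphi_2$, and $i$ fits both with length at most $m/2$. Call $(v,\varphi_1,\varphi_2)$ the \emph{split} of $i$. By Lemma~\ref{lm:local}, at most $\Lambda$ splits occur.

Fix a split, and let $\mathcal J$ be the set of indices that have it. The same indices agree with $\varphi_1$ and with $\varphi_2$; we say that they agree with the split. For such an index $j$, write $\lambda_j$ and $\rho_j$ for its values in $\varphi_1$ and $\varphi_2$. By \eqref{eq:region}, a connected subset of $R_\varphi\setminus N[\omega]$ that has an edge lies in $R_{\varphi_1}$ or in $R_{\varphi_2}$. So by Lemma~\ref{lm:walls}(a), the pair $(\lambda_j,\rho_j)$ determines the value of $j$ in $\varphi$.

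For different left values, write $\lambda\to\lambda'$ if there are $i\in\mathcal J$ and $j>i$ agreeing with the split such that $\lambda_i=\lambda$, $\lambda_j=\lambda'$, and
\begin{itemize}
\item either $\lambda'\subseteq\lambda$,
\item or some path in $(Y_i\setminus X_j)\setminus N[\Gamma]$ joins $v$ to $\lambda\setminus\lambda'$.
\end{itemize}
Define $\rho\to\rho'$ in the same way. Informally, $\lambda\to\lambda'$ says that the difference nearest to $v$ belongs to $\lambda$.

\begin{lemma}\label{lm:anti}
We never have both $\lambda\to\lambda'$ and $\lambda'\to\lambda$. The same holds for right values.
\end{lemma}
\begin{proof}
Suppose that the two relations are witnessed by $(i,j)$ and $(k,l)$. Then neither value contains the other, so both relations come from paths. Extend the first path by the component of $\lambda\setminus\lambda'$ that it reaches, obtaining a connected set $M\subseteq Y_i\setminus X_j$. That component is a component of $X_l\setminus X_k$, so it contains a wall $e$ for $(k,l)$. In the same way we obtain a connected set $M'\subseteq Y_k\setminus X_l$ containing a wall $e'$ for $(i,j)$. Both $M$ and $M'$ contain $v$ and avoid $N[\Gamma]$. Also $M$ does not touch $e'$, and $M'$ does not touch $e$.

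Take traces on the geodesic $P$ of $i$. By \eqref{eq:region} for $\varphi_1$, the traces of $e$ and $e'$ are non-empty and lie on the same side of $v$. Let $p$ be the vertex of $\tr(e)\cup\tr(e')$ farthest from $v$, and let $u$ be the next vertex of $P$ beyond $p$. Neither is in $N[\Gamma]$.

We have $p\in F_i$, $e\subseteq X_i$ and $e'\cap Y_i=\emptyset$. So $p$ can touch $e$ only if $p\in S$, and it can touch $e'$ only if $p\in B$. Hence it touches exactly one of them. If it touches $e$, then $M\cup\{p,u\}$ is connected, contains $u$ and $v$, and does not touch $e'$. This contradicts (G3). If it touches $e'$, then $M'\cup\{p,u\}$ and $e$ contradict (G3).
\end{proof}

\begin{lemma}\label{lm:oneof}
Let $i\in\mathcal J$, and let $j>i$ agree with the split. If $\lambda_i\ne\lambda_j$ and $\rho_i\ne\rho_j$, then $\lambda_i\to\lambda_j$ or $\rho_i\to\rho_j$.
\end{lemma}
\begin{proof}
We may assume that $\lambda_j\not\subseteq\lambda_i$ and $\rho_j\not\subseteq\rho_i$. By Lemma~\ref{lm:walls}(c) there are walls $e_1\subseteq R_{\varphi_1}$ and $e_2\subseteq R_{\varphi_2}$ for $(i,j)$. Take traces on the geodesic $P$ of $i$. We claim:
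\begin{quote}
$(*)$ If $M$ is a connected set of $G-N[\Gamma]$ that contains $v$ and touches neither $e_1$ nor $e_2$, then $M\subseteq R_\varphi$.
\end{quote}
It suffices to show that $\tr(M)\subseteq P^\circ$. Suppose that $\tr(M)$ extends beyond $P^\circ$, say on the side of $e_1$. By (G1) it contains one of the four vertices of $P$ just beyond $P^\circ$ on that side. This vertex is outside $N[\Gamma]$ and does not touch $e_1$. Adding it to $M$ contradicts (G3) for $e_1$. This proves $(*)$.

The states $X_i$ and $X_j$ coincide on $N[\Pi\cup\omega]$, so $v\notin X_j$. Let $J$ be the component of $F_i\setminus X_j$ containing $v$. It touches no wall for $(i,j)$.

Suppose that $J$ meets $N[\Gamma]$, and take a shortest path in $J$ from $v$ to $N[\Gamma]$. Without its last vertex this path lies in $R_\varphi$, by $(*)$. By \eqref{eq:region}, its last vertex but one is within distance $2$ of $P^\circ$ in $G[F_i]$. So $\Gamma$ is within distance $4$ of $P^\circ$ in $G[F_i]$. This is impossible, since $P$ is a geodesic and $P^\circ$ avoids $\Gamma^{+5}$. Hence $J$ avoids $N[\Gamma]$.

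By Lemma~\ref{lm:walls}(b), $J$ is adjacent to a component $W$ of $X_i\setminus X_j$. This component avoids $N[\Pi\cup\omega]$ and touches neither wall. Applying $(*)$ to $J\cup W$ gives $W\subseteq R_\varphi\setminus N[\omega]$. Since $W$ has an edge, it lies in $\lambda_i\setminus\lambda_j$ or in $\rho_i\setminus\rho_j$. The set $J\cup W$ contains the required path.
\end{proof}

\begin{lemma}\label{lm:fg}
$g(n)\le2^{O(\log^3n)}$ and $f(n)\le2^{O(\log^4n)}$.
\end{lemma}
\begin{proof}
For $m<6$, both $f(m)$ and $g(m)$ are at most $\Lambda$. For larger $m$ we count the pairs $(\lambda,\rho)$ belonging to one split.

\emph{The bound on $g$.} Each counted value has a fitting index $i\le t$ and an agreeing index $j>t$. By \eqref{eq:region}, $j$ agrees with the split of $i$, and it has the same pair $(\lambda,\rho)$. So at most $g(m/2)$ left values and at most $g(m/2)$ right values occur.

Consider two pairs $(\lambda,\rho)$ and $(\lambda',\rho')$ that differ in both coordinates. Lemma~\ref{lm:oneof} applies to them in both orders. Together with Lemma~\ref{lm:anti}, it shows that exactly one of $\lambda\to\lambda'$ and $\lambda'\to\lambda$ holds, and that
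\[
\lambda\to\lambda'\iff\rho'\to\rho.
\]
View the pairs as the edges of a bipartite graph on the left and right values. Suppose that some $\rho$ has three neighbours $\lambda^1,\lambda^2,\lambda^3$, and that each $\lambda^a$ has another neighbour $\rho^a\ne\rho$. For $a\ne a'$, comparing $(\lambda^a,\rho^a)$ with $(\lambda^{a'},\rho)$ shows that $\lambda^a\to\lambda^{a'}$ if and only if $\rho\to\rho^a$. The statement $\rho\to\rho^a$ has the same truth value for two choices of $a$. The two corresponding left values are then related in both directions or in neither, a contradiction.

So each right value has at most two neighbours of degree greater than one, and there are at most $3g(m/2)$ pairs. Hence
\[
g(m)\le\Lambda+3\Lambda\,g(m/2).
\]

\emph{The bound on $f$.} Choose one index of $\mathcal J$ for each pair. The \emph{lifetime} of a left or right value is the interval from the first to the last chosen index at which it occurs. Any $t$ lies in at most $g(m/2)+1$ lifetimes of left values, since at most one ends at $t$ and the others are counted by $g(m/2)$. The same holds for right values.

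The two lifetimes of a pair intersect, so one contains the first point of the other. There are at most $2f(m/2)$ lifetimes in all. Hence
\[
f(m)\le\Lambda+2\Lambda\,f(m/2)\,\bigl(g(m/2)+1\bigr).
\]
Both recurrences have depth $O(\log n)$, and $\Lambda=2^{O(\log^2n)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

For each $j$, apply Lemma~\ref{lm:cover} with $C=F_j$ and $I=X_j\cap S$. This gives a set $\Sigma_j$ and $O(\log n)$ geodesics. For each geodesic $P$, choose a guard $\Gamma$ of bounded size and put $\Pi=\Gamma^{+5}$. Record $\Gamma$, $\Pi$ and $X_j\cap N[\Pi]$. For each of the $O(1)$ components of $P\setminus\Pi$, also record the corresponding frame and the value of $j$.

The \emph{label} of $j$ consists of $\Sigma_j$ and these records. By Lemmas~\ref{lm:local} and~\ref{lm:fg}, there are at most $(\Lambda f(n))^{O(\log n)}=2^{O(\log^5n)}$ labels.

Suppose that $i<j$ have the same label. By \eqref{eq:region}, $X_i$ and $X_j$ coincide on $N[P]$ for every geodesic $P$ chosen for $i$. The set $F_i\setminus X_j$ contains the common vertex, so by Lemma~\ref{lm:walls}(b) some $q\in(X_i\setminus X_j)\cap B$ is adjacent to $F_i$. By tightness, $q$ has a neighbour $s\in X_i$, and $s\notin N[F_i]$. The edge $qs$ touches $\Sigma_i$ or a chosen geodesic $P$. Thus $q\in N(\Sigma_i)=N(\Sigma_j)$ or $q\in N[P]$. Either way $q\in X_j$, a contradiction. So all labels differ. \qed

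\section{Quasi-polynomial Time Algorithm for Graphs without Large Combs}\label{sec:alg}

\subsection{General Strategy}

The algorithm keeps a list of \emph{rules}. Initially these are the moves that add one vertex of $S$ or remove one vertex of $B$. Every later rule is a block, and is \emph{stored for} the zone in which it was found.

The algorithm also keeps a queue of \emph{items}. An item consists of a zone $D$ and a crossing in $G[D]$. If the crossing goes from $X$ to $Y$ and has summit $Z$, the \emph{depth} of the item is $c(Z)-\max\{c(X),c(Y)\}$, which is positive.

\paragraph{Trimming}
Every item is trimmed when it enters the queue. Let $X'$ and $Y'$ be the cheapest states of $[X,Z]$ and $[Z,Y]$. Replace each state $Q$ before the summit by $Q\cup X'$, replace each state $Q$ after it by $Q\cap Y'$, and omit repetitions. By \eqref{eq:uncross} the result is a crossing from $X'$ to $Y'$ with the same summit.

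\paragraph{Pairing}
To \emph{pair} a backward rule $A$ with a disjoint forward rule $F$, put $C=A\cup F$. For each zone $D\supseteq C$, start from
\begin{equation}\label{eq:start}
\bigl(D\cap N(C)\cap B\bigr)\cup\bigl((D\setminus N[C])\cap S\bigr),
\end{equation}
add the vertices of $A$ in reverse order, and then add those of $F$. If this is a walk in $G[D]$, put it in the queue. Both ends are cheaper than the state between $A$ and $F$. So the walk is a crossing, and its depth exceeds the barriers of both rules.

\bigskip
\noindent\textbf{Algorithm 1: \textsc{Complete}$(G)$}

\noindent Pair all the initial rules. While the queue is non-empty, remove an item of least depth $h$. Let it have zone $D$ and go from $X$ to $Y$. We describe the case $c(X)>c(Y)$; the other case is dual. All steps take place in $G[D]$, and $F'$ ranges over the forward blocks stored for $D$.
\begin{enumerate}
\item Look for a backward move from $X$ that is a single vertex of $B$, or a component of $F'\cap X$ for some $F'$ whose pivot is not in $X$. If there is one, put the reverse of its walk in front of the crossing, return the item to the queue, and go on to the next item.
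\item If a vertex of $S$ can be added to $X$, discard the item.
\item Set $F=\Thin(Y\setminus X)$, using the order of the crossing. Repeat the following while some $F'$ with $|F'\cap B|=|F\cap B|$ has a component $J$ of $F'\setminus X$ that can be added to $X$: if $J=F'$, discard the item, and otherwise set $F=\Thin(J)$.
\item If the barrier of $F$ is less than $h$, discard the item. Otherwise store $F$ for $D$ as a new rule, and pair it with every disjoint backward rule.
\end{enumerate}
Discarding an item ends its processing.

\subsection{Running Time and Correctness}

\begin{lemma}\label{lm:time}
Algorithm 1 stops in time $2^{O(\log^5n)}$ times a polynomial in the input length.
\end{lemma}
\begin{proof}
We first check by induction that the depths of the removed items never decrease, and that every rule has barrier at most the current depth $h$. By Lemma~\ref{lm:pieces}(b), Step 1 keeps the summit and increases the depth. By Lemmas~\ref{lm:pieces}(a) and~\ref{lm:thin}, the barrier of $F$ in Step 3 is always at most $h$. Finally, the items created in Step 4 have depth greater than $h$.

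If $J\ne F'$ in Step 3, then $X$ meets the connected set $F'$, and so contains a vertex of $F'\cap B$. Thus $|F\cap B|$ drops, and the loop has at most $n$ rounds.

Suppose that Step 1 and the subsequent trimming replace $X$ by $X'$. Since $X$ was the cheapest state of $[X,Z]$, we have $c(X\cup X')\ge c(X)$, and so $c(X\cap X')\le c(X')$. By the choice of $X'$ this gives $X'\subseteq X$, and the inclusion is strict because $X'$ is cheaper. Dually, the other end only grows. So an item returns to the queue at most $n$ times.

Now fix a zone $D$, a pivot, and a number of $B$-vertices. List the forward blocks $F_j$ stored with these parameters in order of creation, each with the state $X_j$ at which it was created. Steps 1--3 and Lemma~\ref{lm:thin} give exactly the hypotheses of Theorem~\ref{thm:count} in $G[D]$. The same holds for backward blocks, by duality. So there are $2^{O(\log^5n)}$ rules in all. Each pair of rules creates at most one item per zone, and the bound follows.
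\end{proof}

\begin{lemma}\label{lm:complete}
Suppose that a walk in $G$ of height at most $K$ leads from a state $X^*$ to a cheaper state. Then some rule in the final list applies at $X^*$ with height at most $K$.
\end{lemma}
\begin{proof}
Take such a walk of least height, without repeated states, and let $Z$ be its summit. We use induction on $c(Z)$. If $Z=X^*$, the first step of the walk is an initial rule. Otherwise $X^*$ is the cheapest state of its basin below $Z$, and the walk passes through $Z$ into another basin. So $Z$ is a saddle, and of its two basins the one containing $X^*$ has the more expensive minimum.

A \emph{bridge} is a state $U$ together with a rule that applies at $U$ and whose walk has summit $Z$. Bridges exist, because an initial rule applies at $Z$. Choose a bridge with $c(U)$ least.

We claim that $U\ne Z$ and that $U$ is the cheapest state of its basin. Given the claim, the bridge leads from the minimum of one basin to a cheaper state in the other. So $U=X^*$, and the lemma follows. Suppose that the claim fails.

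\emph{Two conflicting rules.} If $U=Z$, let $A$ and $F$ be initial backward and forward rules that apply at $Z$. Otherwise we may assume by duality that the rule of the bridge is a forward block $F$. By induction, some rule $A$ applies at $U$ with height less than $c(Z)$. By \eqref{eq:prefix}, $U$ is the cheapest state of $[U,Z]$. So Lemma~\ref{lm:saddle} shows that $A$ is backward. In either case, the reverse of $A$ followed by $F$ is a crossing with summit $Z$ from $X_0=U\setminus A$ to $Y_0=U\cup F$. Its ends are cheaper than $U$ and lie in different basins.

\emph{The crossing appears as an item.} The set $C=A\cup F$ is connected. Otherwise $A$ and $F$ do not touch, so $F$ applies at $X_0$ and $A$ applies at $Y_0$. Both walks have height less than $c(Z)$ and end at $X_0\cup F$, which would join the two basins.

The set $I=(X_0\cap S)\cup(B\setminus Y_0)$ is independent and avoids $N[C]$. Suppose that a vertex outside $I\cup N[C]$ has no neighbour in $I$. If it is in $B$, it can be removed from every state of the crossing. If it is in $S$, it can be added to every state. This lowers every cost and again joins the two basins. So $I$ is a maximal independent set of $G-N[C]$.

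Let $D$ be the zone given by Lemma~\ref{lm:zones}. Since $D\setminus N[C]\subseteq I$, the set \eqref{eq:start} equals $X_0\cap D$. So pairing $A$ with $F$ creates the restriction of our crossing to $D$. Since $I\setminus D$ does not touch $D$, adding $X_0\setminus D$ to any state of $G[D]$ gives a state of $G$. We identify the states of $G[D]$ with these states of $G$. Costs change only by a constant.

\emph{The item gives a cheaper bridge.} Throughout the life of this item, its summit is $Z$ and its ends are cheaper than $U$. Consider the last time it leaves the queue, with depth $h$. By duality, assume that its first state $X$ is the more expensive end. The item is trimmed, so by Lemma~\ref{lm:saddle} every forward move from $X$ has barrier at least $h$. Hence it is not discarded in Step 2 or Step 4.

So either Step 3 finds a stored block that applies at $X$, or Step 4 stores one. That block has barrier exactly $h$. Its walk from $X$ has height $c(Z)$, and therefore summit $Z$. This is a bridge with $c(X)<c(U)$, a contradiction.
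\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run Algorithm 1, and let $K\ge\max\{0,c(V)\}$. Starting from $\emptyset$, apply forward rules with height at most $K$ for as long as possible. This takes at most $n$ applications.

The current state $X$ is always the cheapest state of $[\emptyset,X]$. Indeed, suppose that this holds and that the rule $F$ is applied. By (B2), or trivially for an initial rule, every state $Q\subseteq X\cup F$ has
\[
c(Q)=c(Q\cap X)+c(Q\cap F)\ge c(X)+c(F).
\]
So no backward rule ever applies. By Lemma~\ref{lm:complete}, we end at the cheapest state that can be reached from $\emptyset$ by a walk of height at most $K$.

Dually, backward rules lead from $V$ to the cheapest state that can be reached from $V$ by such a walk. If $bg(G)\le K$, the two final states are equal. Conversely, if they are equal, the first walk followed by the reverse of the second is an ordering of budget at most $K$. Binary search on $K$ gives an optimal ordering.
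\end{proof}

\section{Proofs of the Dichotomy Theorems}

Theorem~\ref{thm:dich} follows from Theorem~\ref{thm:alg} and Lemma~\ref{lm:hard}.

\begin{proof}[Proof of Corollary~\ref{cor:H}]
The class is finitely defined: forbid $H$ with each of its bipartitions.

Every $k$-comb contains $kP_3$, and every large spider contains $S_{2,3,3}+kP_2$. In a large straight comb, take a root whose span is at distance at least three from both ends of the path. If the root has one neighbour on the path, that neighbour is the centre of an induced $S_{3,3,3}$. Otherwise the root is the centre of an induced $S_{2,3,3}$, whose long legs run outwards from the ends of its span. The other teeth supply $kP_2$. By Lemma~\ref{lm:straight}, forbidding any of the listed graphs $H$ bounds the size of combs.

Conversely, suppose that forbidding $H$ bounds the size of combs. Then $H$ is an induced subgraph of a spider. So either $H$ is an induced subgraph of some $kP_3$, or it consists of a subdivided star with legs of at most three edges and of components with at most two vertices.

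Also, $H$ is an induced subgraph of a straight comb in which each root has exactly two neighbours on the path, at distance two. That comb has maximum degree three and no induced $S_{3,3,3}$. In the second case, therefore, the star has at most three legs and is not $S_{3,3,3}$. So $H$ is an induced subgraph of some $S_{2,3,3}+kP_2$. Now apply Theorem~\ref{thm:dich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poset}]
We use \cite[Theorem 2 and Corollary 3]{GHKW}. They state that the optimum does not change if we keep only the relations $b<s$ with $c(b)\ge0>c(s)$, and that an optimal schedule can be converted back in polynomial time. The resulting instance is a shadow, so Theorem~\ref{thm:alg} gives the algorithm.

Suppose that the shadows contain arbitrarily large combs. By Lemma~\ref{lm:straight} and duality, we may assume that $\mathcal P$ has members whose shadows, on all their elements, are arbitrarily large spiders or straight combs with roots in $S$. Write the teeth as $x_iy_iz_i$. We determine which further relations such an order can have.

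In a shadow, $u<u'$ implies $N(u)\subseteq N(u')$ if $u,u'\in S$, and $N(u')\subseteq N(u)$ if $u,u'\in B$. Ignore the two ends of the path of a straight comb. Then no $B$-vertex has its neighbourhood inside that of another. So no $B$-vertex lies above a $B$-vertex, and by transitivity none lies above an $S$-vertex. Within $S$, the only possible relations are $z_i<x_i$, and $s<x_i$ for a path vertex $s$ whose two neighbours on the path are both adjacent to $x_i$.

For spiders, we can pass to half of the teeth so that $z_i<x_i$ holds for all $i$ or for none. One of these two families lies entirely in $\mathcal P$. For straight combs, delete the two ends of the path, and extend the encoding in Lemma~\ref{lm:hard} by two bits per letter. One bit says whether $s_k$ lies below the root adjacent to $b_k$. The other says whether $z_i<x_i$ for the tooth that begins at position $k$. The words encoding members of $\mathcal P$ again form a first-order definable language, and the same pumping applies.

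In both cases we construct, in time polynomial in $m$, a member of $\mathcal P$ whose shadow on all its elements is an $m$-template. The costs in Lemma~\ref{lm:reduction} are positive on $B$ and negative on $S$. By the result quoted above, the further relations do not change the optimum, so the reduction remains valid.
\end{proof}

\section{Future Work and Open Problems}

The main remaining question is whether the problem is polynomial on graphs with no $r$-comb, for each fixed $r$. A positive answer would turn Theorems~\ref{thm:dich} and~\ref{thm:poset} into dichotomies between P and NP-completeness, with the same boundary. We have not tried to optimize the exponent $\log^5n$.

Theorem~\ref{thm:alg} applies in particular to unit weights, which are the usual setting for RNA folding. Our hardness proof, however, needs large weights. A classification for unit weights is still open.

\end{document}
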